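# On the Exact Memory Threshold for Multi-Environment POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A *multi-environment* POMDP (ME-POMDP) asks one policy to perform well in each of $n$ POMDPs. We study the finite-horizon problem for time-dependent controllers with $k$ memory states. For blind models, Bovy et al. recently showed that the problem is $\mathsf{NP}$-complete when $k\ge n$, and complete for the *existential theory of the reals* ($\exists\mathbb R$) under the restriction $k\ge\alpha n$, for each fixed $\alpha<1$. Their reduction needs both $n$ and $n-k$ to be unbounded. We first prove $\exists\mathbb R$-completeness for *every fixed pair* $k<n$, even with two actions and deterministic dynamics. Thus two environments, or a single missing memory state, already give the full hardness. We then show that the long horizon $H$ in our reduction is necessary unless $\mathsf{NP}=\exists\mathbb R$: the problem is in $\mathsf{NP}$ whenever $(n-k)H$ is bounded. Finally, for general ME-POMDPs with two environments, we show that no polynomial amount of memory removes the $\exists\mathbb R$-hardness, which answers a question of Bovy et al.

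## 1 Introduction

Partially observable Markov decision processes (POMDPs) describe an agent that acts without seeing the state of its environment. When the model itself is uncertain, one can list several candidate POMDPs and evaluate each policy on the worst of them. The result is a multi-environment POMDP (ME-POMDP) [2]. With unrestricted policies, the finite-horizon problem for ME-POMDPs is $\mathsf{PSPACE}$-complete [4].

Policies are often implemented as finite-state controllers (FSCs). In a ME-POMDP, the memory of a controller has two uses: it records observations, and it correlates random choices made at different times. Models with a single observation (ME-BlindMDPs) isolate the second use.

Bovy, Probine, Suilen, Topcu, and Jansen [3] found that the complexity of finding a controller for a ME-BlindMDP depends on how the memory size $k$ compares with the number $n$ of environments. The problem is $\mathsf{NP}$-complete for $k\ge n$. For each fixed $\alpha\in(0,1)$, it is $\exists\mathbb R$-complete on the instances with $k\ge\alpha n$. This locates the threshold as a ratio. However, their reduction spends an environment on each arithmetic constraint, so it says nothing about a fixed number of environments or about memory sizes such as $n-1$. For general ME-POMDPs, they prove hardness at $k=n$ and ask whether some larger memory bound brings the problem into $\mathsf{NP}$.

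### Contributions

We classify the problem for every fixed $n$ and $k$, for both blind and general models. We call $d=\max(n-k,0)$ the *memory deficit*.

1. **The exact threshold.** For every fixed $k<n$, the problem for ME-BlindMDPs is $\exists\mathbb R$-complete (Theorem 5.3). Hardness holds when all environments share one deterministic automaton with two actions and differ only in their rewards. The theorem of [3] follows by taking $k=n-1$ and any fixed $n\ge 1/(1-\alpha)$.
2. **An upper bound below the threshold.** The problem for ME-BlindMDPs is in $\mathsf{NP}$ whenever $dH$ is bounded, even if $n$ and $k$ are not (Theorem 6.2). Together with an $\mathsf{NP}$-hardness result, this completes Table 1.
3. **No polynomial threshold with observations.** For general ME-POMDPs, the problem is $\exists\mathbb R$-complete for every fixed $n\ge2$ and $k\ge1$. It remains so for $n=2$ when $k$ exceeds any fixed polynomial in the model size (Theorem 7.2).

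| | $d=0$ | any fixed $d\ge1$ | $d$ unrestricted |
|---|---|---|---|
| any fixed $H\ge2$ | in $\mathsf P$ | **$\mathsf{NP}$-complete** (Prop. 6.3) | $\exists\mathbb R$-complete [3] |
| $H$ in the input | $\mathsf{NP}$-complete [3] | **$\exists\mathbb R$-complete** (Thm. 5.3) | $\exists\mathbb R$-complete [3] |

*Table 1: The FSC value problem for ME-BlindMDPs. The middle column is new.*

*Outline.* Sections 2 and 3 give related work and definitions. Section 4 treats Markovian policies, and Section 5 extends that result to all $k<n$. Section 6 contains the upper bound, and Section 7 treats general ME-POMDPs. Every proof sketch has a complete counterpart in the appendices.

## 2 Related Work

Single-environment BlindMDPs are $\mathsf{NP}$-hard [9], and so is the Markovian policy problem for multi-environment MDPs [8]. The closest work is [3, Section 7]. Its $\exists\mathbb R$-hardness proofs have constant horizon and unboundedly many environments. They start from non-negative matrix factorization, or from games in which two independently randomizing players face an adversary with many actions [5, 7]. Theorem 6.2 shows that no constant-horizon reduction can prove our Theorem 5.3 unless $\mathsf{NP}=\exists\mathbb R$. Bounded controllers have also been studied for discounted robust MDPs with a polytope of environments, where the problem is $\exists\forall\mathbb R$-complete [13]. That setting has infinitely many environments and an infinite horizon.

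Several of our tools have precedents.

- The idea of exhausting a controller's memory with a recall task comes from the proof for general ME-POMDPs in [3]. That proof forces perfect recall with pairs of opposite environments. We instead use a quantitative version that tolerates errors.
- Vlassis, Littman, and Barber [12] use Jensen's inequality to determine the optimal probabilities of a stationary blind controller in a square-root-sum reduction. Section 4 also rests on the equality case of a convexity inequality.
- Bounding the number of randomizations by the number of constraints is classical for constrained MDPs [11], and appears for ME-POMDPs in [3, 4]. Section 6 adds the observation that each additional memory state removes one randomization per step.
- The lower bound in Proposition 6.3 is modeled on the $\mathsf{NP}$-hardness of degeneracy testing in linear programming [6].

## 3 Preliminaries

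We write $[n]=\{1,\dots,n\}$, and $\Delta(X)$ for the distributions on a finite set $X$. A polynomial is *multilinear* if it has degree at most one in each variable. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities.

### 3.1 Multi-Environment POMDPs

**Definition 3.1 (ME-POMDP).** A ME-POMDP has finite sets $S,A,Z$ of states, actions, and observations, and a horizon $H$. Each environment $i\in[n]$ has a transition function $T_i\colon S\times A\to\Delta(S)$, an observation function $O_i\colon S\to\Delta(Z)$, a reward function $R_i\colon S\times A\to\mathbb Q$, and an initial distribution $b_i\in\Delta(S)$.

In environment $i$, play starts at $s_0\sim b_i$. At time $t$, the agent sees $z_t\sim O_i(s_t)$ and plays $a_t$, after which $s_{t+1}\sim T_i(s_t,a_t)$. The value of a policy $\pi$ in this environment is $V_i^\pi=\mathbb E\big[\sum_{t=0}^{H-1}R_i(s_t,a_t)\big]$. The policy *achieves* $B$ if $V_i^\pi\ge B$ for all $i$.

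A *ME-BlindMDP* has $|Z|=1$. For a word $w\in A^H$, its *payoff* $f_i(w)$ is the expected total reward of playing $w$ in environment $i$. A policy then generates a random word $w$ whose law does not depend on $i$, and $V_i^\pi=\mathbb E f_i(w)$.

A model is *reward-only* if $T_i$, $O_i$, and $b_i$ do not depend on $i$. An *automaton instance* is a reward-only ME-BlindMDP with $A=\{0,1\}$, deterministic transitions, and a single initial state.

### 3.2 Controllers

**Definition 3.2 (Time-dependent FSC).** A $k$-state FSC has a memory set $Q$ of size $k$, an initial distribution $\iota\in\Delta(Q)$, and kernels $\kappa_t\colon Q\times Z\to\Delta(A\times Q)$ for $0\le t<H$. It draws $q_0\sim\iota$ and $(a_t,q_{t+1})\sim\kappa_t(q_t,z_t)$.

This is the definition of [3], with the action and update maps merged into one kernel. A *Markovian policy* is a one-state FSC. In a blind model, Markovian policies are exactly the product distributions on $A^H$.

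We realize the randomness of an FSC by independent *seeds* $\omega_0,\dots,\omega_{H-1}$, so that $(a_t,q_{t+1})$ is a function of $(t,q_t,z_t,\omega_t)$.

### 3.3 Decision Problems and Encodings

**Problem 1 (FSC value problem).** Given a ME-POMDP, a rational $B$, and an integer $k$, decide whether some $k$-state FSC achieves $B$.

Models are tables of rationals written in binary, while $H$ and $k$ are unary. In all our hard instances, $k$ is polynomial in the model size, as required in [3]. We use two known facts, whose short proofs are in Appendix A.

**Lemma 3.3 ([3]).** *The FSC value problem is in $\exists\mathbb R$.*

**Lemma 3.4 (see [3, 4]).** *Suppose a convex combination of finitely many vectors in $\mathbb R^n$ has all coordinates at least $B$. Then so does a convex combination of at most $n$ of them.*

Our reductions start from ETR-INV. An instance is a list of constraints of the forms $x=1$, $x+y=z$, and $xy=1$. Deciding whether they have a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete [1].

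## 4 Markovian Policies with Two Environments

We first compress an entire arithmetic system into two environments. The full proof is in Appendix B.

The usual way to merge equations is to sum their squares. This is not directly available, because the value of a Markovian policy is multilinear in its action probabilities. We obtain the missing convexity from an environment whose value is the product of all these probabilities. The logarithm of that product is strictly concave.

**Proposition 4.1.** *The FSC value problem is $\exists\mathbb R$-hard for automaton instances with $n=2$ and $k=1$.*

*Proof Sketch.* Let $g_j(x)=0$ be the constraints of an ETR-INV instance. The policy encodes two copies $x,x'$ of an assignment and two copies $y,y'$ of its coordinatewise inverse. The first environment requires the product of all encoded numbers to be at least one. The second penalizes each $(x_i+x_i')(y_i+y_i')$ and, with a small weight, the multilinear expressions $g_j(x)g_j(x')$.

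Combining the second requirement with the logarithm of the first yields a quadratic penalty on $x-x'$. This penalty outweighs the amount by which $g_j(x)g_j(x')$ can be negative. Hence $x=x'$ and every $g_j(x)$ vanishes. $\square$

Adding a constant to every reward, and $H$ times that constant to $B$, preserves the answer. We may therefore start later reductions from the following normal form.

**Definition 4.2 (Base instance).** A base instance is a reward-only ME-BlindMDP with two environments, actions $\{0,1\}$, horizon $h$, and a threshold $B>0$. It comes with a rational $U>0$ such that all rewards lie in $[0,U/h]$. In particular, its payoffs lie in $[0,U]$.

## 5 The Exact Memory Threshold

We next show that each additional memory state can be occupied at the cost of one additional environment. Full proofs are in Appendix C.

The following lemma says that a $k$-state memory that reliably recalls one of $k$ values can store almost nothing else.

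**Lemma 5.1.** *Let $X$ be a random variable with exactly $k$ possible values. Let $q$ take values in a set $Q$ of size $k$, and let $\omega$ be independent of $(X,q)$. Suppose a function $G$ satisfies*
$$\mathbb P[G(q,\omega)\ne X]\le\delta<\min_x\mathbb P[X=x].$$
*Then there is a function $\sigma$ with $\mathbb P[q\ne\sigma(X)]\le\delta$.*

*Proof.* By independence and averaging, some fixed $\omega^*$ makes $g=G(\cdot,\omega^*)$ satisfy $\mathbb P[g(q)\ne X]\le\delta$. Every value of $X$ has probability greater than $\delta$, so it lies in the image of $g$. Thus $g$ is a bijection from $Q$ to the values of $X$. Take $\sigma=g^{-1}$. $\square$

**Lemma 5.2.** *Given a base instance and $k\ge2$ in unary, one can construct in polynomial time a reward-only ME-BlindMDP with $k+1$ environments such that the following are equivalent.*

1. *A Markovian policy achieves $B$ in the base instance.*
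2. *A $k$-state FSC achieves $B/k$ in the new instance.*

*The construction maps automaton instances to automaton instances.*

*Proof Sketch.* The agent announces one of $k$ modes, plays the base instance, and must then repeat the mode. Each mode other than $0$ has its own environment, which requires that mode to have probability at least $1/k$. The base rewards count only in mode $0$.

By Lemma 5.1, the memory is a function of the mode, up to a probability controlled by the recall error. So in mode $0$ the controller is close to Markovian. The penalty for recall errors cancels any gain from the difference. $\square$

**Theorem 5.3.** *Fix integers $n,k\ge1$. The FSC value problem for ME-BlindMDPs with $n$ environments and $k$ memory states is*

- *$\exists\mathbb R$-complete if $k<n$, even for automaton instances;*
- *$\mathsf{NP}$-complete if $k\ge n$.*

*Proof.* Let $k<n$. Proposition 4.1 and Lemma 5.2 give hardness with $k+1$ environments, and we duplicate an environment to reach $n$. Membership is Lemma 3.3.

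The case $k\ge n$ follows [3]. By Lemma 3.4, a mixture of $n$ words suffices, and an FSC implements it by storing the index of the word. We guess the words and solve a linear program for the weights. For hardness, take $n$ copies of one BlindMDP [9]. $\square$

## 6 Upper Bounds via Sparse Controllers

The instances of [3] have horizon two and a large deficit, whereas ours can have deficit one and have a long horizon. We now show that one of these two parameters must be large. Full proofs are in Appendix D.

It is convenient to generate words from right to left. A *backward controller* of width $k$ has sets $Q_0,\dots,Q_H$ of size at most $k$, a distribution $\lambda\in\Delta(Q_H)$, and kernels $\rho_t\colon Q_{t+1}\to\Delta(Q_t\times A)$. It draws $q_H\sim\lambda$, and then $(q_t,a_t)\sim\rho_t(q_{t+1})$ for $t=H-1,\dots,0$. Its *excess* at time $t$ is
$$\sum_{q\in Q_{t+1}}\big(|\operatorname{supp}\rho_t(q)|-1\big).$$
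This is the number of free parameters in $\rho_t$ once its supports are fixed.

**Lemma 6.1.** *In a ME-BlindMDP, a $k$-state FSC achieves $B$ if and only if a backward controller of width $k$, with excess at most $d$ at every time, achieves $B$.*

*Proof Sketch.* We sweep from left to right. At time $t$, the law of the word is a mixture indexed by triples consisting of a memory state, an action, and a next memory state. Lemma 3.4 leaves at most $n$ triples. We regroup them into as many as $k$ new memory states, which leaves excess at most $d$. Later steps do not alter this kernel. $\square$

**Theorem 6.2.** *The FSC value problem for ME-BlindMDPs is decidable in nondeterministic time $(nH)^{O(dH)}N^{O(1)}$, where $N$ is the input size. In particular, it is in $\mathsf{NP}$ on every class of instances with $dH$ bounded.*

*Proof Sketch.* After we guess the supports, the kernels have at most $dH$ real parameters. The values are linear in the remaining unknown $\lambda$, which we eliminate by guessing a basis and applying Cramer's rule. What remains is a polynomial system in at most $dH$ variables. $\square$

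A single missing memory state also changes the complexity at constant horizon.

**Proposition 6.3.** *Fix $H\ge2$ and $d\ge0$. The FSC value problem for ME-BlindMDPs with horizon $H$ and deficit $d$ is in $\mathsf P$ if $d=0$, and is $\mathsf{NP}$-complete if $d\ge1$.*

*Proof Sketch.* For $d=0$, the problem is a linear program over $A^H$. For $d\ge1$, we reduce from Partition with $m$ integers. With $m+1$ environments, we force the agent to choose one of the integers uniformly, give it a sign, repeat that choice, and have mean zero. With only $m$ memory states, each integer must receive a single sign. $\square$

## 7 General ME-POMDPs

With observations, the model can fill the controller's memory without any additional environments. Full proofs are in Appendix E.

A single recall task spanning the whole base instance would not work, because the controller could use the stored value to correlate its actions. We therefore insert a fresh task before every action.

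**Lemma 7.1.** *Given a base instance and $k\ge2$, one can construct a reward-only ME-POMDP with $n=|A|=|Z|=2$ such that the following are equivalent.*

1. *A Markovian policy achieves $B$ in the base instance.*
2. *A $k$-state FSC achieves $B$ in the new instance.*

*The construction takes time polynomial in the size of the base instance and in $\log k$.*

*Proof Sketch.* Before each base action, the model displays the bits of a random number below $k$ and asks for them back. It checks one secretly chosen bit, so it does not need to store the number. By Lemma 5.1, each base action is close to a function of the latest number and of fresh seeds. The base actions are therefore close to independent, and the recall penalty again cancels any gain. $\square$

**Theorem 7.2.** *The FSC value problem for reward-only ME-POMDPs with $|A|=|Z|=2$ is $\exists\mathbb R$-complete under each of the following restrictions.*

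1. *The numbers $n\ge2$ and $k\ge1$ are arbitrary fixed integers.*
2. *We have $n=2$ and $k\ge|\mathcal M|^c$, where $c\ge1$ is an arbitrary fixed integer and $|\mathcal M|$ is the encoding size of the model.*

Consequently, unless $\mathsf{NP}=\exists\mathbb R$, no lower bound on $k$ in terms of $n$, $|A|$, and $|Z|$ places the problem in $\mathsf{NP}$. Neither does any bound polynomial in the model size. A bound exponential in the horizon does.

**Remark 1.** The instances with $k\ge n|Z|^{H-1}$ are decidable in $\mathsf{NP}$. Fixing the initial memory and the seeds shows that every FSC is a mixture of deterministic maps from observation sequences to actions. By Lemma 3.4, a mixture of $n$ such maps suffices. An FSC implements this mixture by storing an index and the past observations. Each map has at most $H|Z|^H\le Hk|Z|$ entries. We can therefore guess the maps, evaluate them along the tree of observation sequences, and solve a linear program.

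## 8 Conclusion

For ME-BlindMDPs, the change from $\exists\mathbb R$-completeness to $\mathsf{NP}$-completeness occurs exactly between $n-1$ and $n$ memory states, for every $n\ge2$. Below this threshold, the product of the deficit and the horizon bounds the number of real parameters that must be found by non-linear methods. With two observations, no polynomial threshold exists unless $\mathsf{NP}=\exists\mathbb R$. Our reductions rely on hidden states, so they do not settle the corresponding questions for fully observable environments.

## A Proofs for Section 3

*Proof of Lemma 3.3.* Introduce variables for $\iota$ and the kernels $\kappa_t$, constrained to be distributions. Introduce also a variable $\nu_{i,t}(s,q)$ for the probability that $(s_t,q_t)=(s,q)$ in environment $i$. These are determined by $\nu_{i,0}(s,q)=b_i(s)\iota(q)$ and
$$\nu_{i,t+1}(s',q')=\sum_{s,q,z,a}\nu_{i,t}(s,q)\,O_i(s,z)\,\kappa_t(a,q'\mid q,z)\,T_i(s,a,s').$$
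Each $V_i^\pi$ is a quadratic polynomial in these variables. Adding the inequalities $V_i^\pi\ge B$ gives a system of polynomial size. $\square$

*Proof of Lemma 3.4.* Move the given point in the direction $(1,\dots,1)$ as far as the convex hull allows. The resulting point lies in a face of dimension at most $n-1$, which may be the whole hull. Apply Carathéodory's theorem in that face. $\square$

## B Proofs for Section 4

*Proof of Proposition 4.1.* Fix an ETR-INV instance with variables $x_1,\dots,x_v$. Replace each constraint $x_ix_i=1$ by the equivalent $x_i=1$. Write the constraints as $g_j(x)=0$ for $j=0,\dots,m-1$, where we may assume $m\ge2$.

Each $g_j$ has the form $x_a-1$, or $x_a+x_b-x_c$, or $x_ax_b-1$ with $a\ne b$. It is multilinear and involves at most three variables. Its gradient has squared Euclidean norm at most $8$ on $[0,2]^v$. Hence $(g_j(x)-g_j(x'))^2\le8\|x-x'\|^2$ on this box, and so
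$$g_j(x)g_j(x')\ \ge\ \tfrac14\big(g_j(x)+g_j(x')\big)^2-2\|x-x'\|^2. \tag{1}$$

*Payoffs.* Let $\ell=\lceil\log_2m\rceil$ and $h=\ell+4v$. Given a word in $\{0,1\}^h$, multiply each letter by two and name the results, in order,
$$C_1,\dots,C_\ell,\quad X_1,X_1',Y_1,Y_1',\quad\dots,\quad X_v,X_v',Y_v,Y_v'.$$
Let $J$ be the number written in binary by the first $\ell$ letters, reduced modulo $m$. Define
$$f_1=\prod_{r=1}^{\ell}C_r\prod_{i=1}^vX_iX_i'Y_iY_i',$$
$$f_2=1-\sum_{r=1}^\ell(C_r-1)-\sum_{i=1}^v\Big(\tfrac12(X_i+X_i')(Y_i+Y_i')-2\Big)-\tfrac1{64}\,g_J(X)\,g_J(X').$$
The threshold is $B=1$.

*The automaton.* The state records:

- the time;
- whether all letters so far equal $1$;
- the first $\ell$ letters, as far as they have been read;
- the last three letters;
- the values $X_i,X_i'$ read so far for the at most three variables of $g_J$.

There are $O(hm)$ states, and they are updated deterministically. Environment 1 pays $2^h$ at the last step if all letters equal $1$. Environment 2 pays each summand of the two sums in $f_2$ when its last letter is played, and pays the remaining terms at the last step. Every payment is a function of the current state and action. Thus we obtain, in polynomial time, an automaton instance with payoffs $f_1,f_2$.

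*Values.* Under a Markovian policy, the variables $C_r,X_i,X_i',Y_i,Y_i'$ are independent. Their means $c_r,x_i,x_i',y_i,y_i'$ can be any numbers in $[0,2]$. Let $\mu_j=\mathbb P[J=j]$. Since $J,X,X'$ are independent and each $g_j$ is multilinear, the two values are
$$V_1=\prod_rc_r\prod_ix_ix_i'y_iy_i',$$
$$V_2=1-\sum_r(c_r-1)-\sum_i\big(2\bar x_i\bar y_i-2\big)-\tfrac1{64}\sum_j\mu_j\,g_j(x)g_j(x'),$$
where $\bar x_i=(x_i+x_i')/2$ and $\bar y_i=(y_i+y_i')/2$.

We claim that the ETR-INV instance has a solution if and only if some Markovian policy has $V_1,V_2\ge1$.

($\Rightarrow$) Given a solution $x\in[1/2,2]^v$, set $c_r=1$, $x'=x$, and $y_i=y_i'=1/x_i$. Then $V_1=V_2=1$.

($\Leftarrow$) Suppose $V_1,V_2\ge1$. Then all the means are positive, and
$$\Phi:=1-V_2-\ln V_1\le0.$$
Let $\psi(u)=u-1-\ln u$. This function is non-negative on $(0,\infty)$ and vanishes only at $1$. Rearranging gives the identity
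$$\Phi=\sum_r\psi(c_r)+\sum_i\left(2\psi(\bar x_i\bar y_i)+\ln\frac{\bar x_i^2}{x_ix_i'}+\ln\frac{\bar y_i^2}{y_iy_i'}\right)+\frac1{64}\sum_j\mu_j\,g_j(x)g_j(x'). \tag{2}$$
The logarithm involving $y_i,y_i'$ is non-negative by the inequality of arithmetic and geometric means. For the other logarithm, $-\ln(1-u)\ge u$ and $\bar x_i\le2$ give
$$\ln\frac{\bar x_i^2}{x_ix_i'}=-\ln\left(1-\frac{(x_i-x_i')^2}{4\bar x_i^2}\right)\ge\frac{(x_i-x_i')^2}{16}.$$
Substitute these bounds and (1) into (2), and use $\sum_j\mu_j=1$. We obtain
$$0\ \ge\ \sum_r\psi(c_r)+2\sum_i\psi(\bar x_i\bar y_i)+\frac1{32}\|x-x'\|^2+\frac1{256}\sum_j\mu_j\big(g_j(x)+g_j(x')\big)^2.$$
Every term on the right is non-negative, so every term is zero.

In particular, $c_r=1$ for all $r$. The first $\ell$ letters are therefore uniform, and $\mu_j\ge2^{-\ell}>0$ for all $j$. Next, $x=x'$, so $g_j(x)=0$ for all $j$. Finally, $x_i\bar y_i=1$ and $\bar y_i\le2$ give $x_i\in[1/2,2]$. Thus $x$ solves the ETR-INV instance. $\square$

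**Remark 2.** The large reward $2^h$ can be avoided if transitions may be stochastic. Add a hidden flag that is initially set with probability $1/2$ and survives each transition with probability $1/2$. At the last step, let environment 1 pay
$$1+\mathbf 1[\text{all letters equal }1]-\mathbf 1[\text{the flag is set}].$$
Its value becomes $1+2^{-h}(V_1-1)$, which is at least $1$ exactly when $V_1$ is. All rewards and probabilities now come from a fixed finite set. Lemma 5.2 introduces only polynomially bounded numbers. So, for reward-only ME-BlindMDPs, the $\exists\mathbb R$-hardness in Theorem 5.3 also holds with all numbers in unary.

## C Proofs for Section 5

*Proof of Lemma 5.2.* Let $f_1,f_2$ be the base payoffs, and let $L=\lceil\log_2k\rceil$. The new horizon is $h+2L$. Split a word as $(u,w,u')$ with $|u|=|u'|=L$. Let $I$ and $I'$ be the binary values of $u$ and $u'$, reduced modulo $k$. Define the new payoffs by
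$$F_i=\mathbf 1[I=0]\,f_i(w)-hU\,\mathbf 1[I'\ne I]\qquad(i=1,2),$$
$$F_{2+j}=B\,\mathbf 1[I=j]\qquad(j=1,\dots,k-1).$$
To implement them, the state records the time, the letters of $u$ and $u'$ read so far, and the state of the base instance, which is run on $w$. Base rewards are paid only if $I=0$. The other terms are paid at the last step. The construction has polynomial size and introduces no randomness.

($1\Rightarrow2$) The controller draws a mode uniformly from $\{0,\dots,k-1\}$ and keeps it as its memory. It writes the mode as both $u$ and $u'$, and generates $w$ with the given Markovian policy. Every environment has value at least $B/k$.

($2\Rightarrow1$) Fix a $k$-state FSC that achieves $B/k$. Let $p=\mathbb P[I=0]$ and $\delta=\mathbb P[I'\ne I]$. Environment $2+j$ gives $\mathbb P[I=j]\ge1/k$ for each $j\ge1$, so $p\le1/k$. Environment 1 gives
$$0<B/k\le pU-hU\delta,$$
so $\delta<p$. Thus each of the $k$ values of $I$ has probability greater than $\delta$.

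For $t\in[h]$, let $q^{(t)}$ be the memory at the step in which $w_t$ is played. The variable $I'$ is a function of $q^{(t)}$ and the seeds from that step onward. Those seeds are independent of $(I,q^{(t)})$. Lemma 5.1 therefore gives a function $\sigma_t$ with
$$\mathbb P\big[q^{(t)}\ne\sigma_t(I)\big]\le\delta.$$

Let $\tilde w_t$ be the action that the controller would play at this step, with the same seed, from the fixed memory state $\sigma_t(0)$. Each $\tilde w_t$ depends only on the seed of its own step. So the letters of $\tilde w$ are mutually independent, and $\tilde w$ is independent of $I$. In particular, the law of $\tilde w$ is a Markovian policy.

On the event $I=0$, we have $w=\tilde w$ unless $q^{(t)}\ne\sigma_t(I)$ for some $t$. Hence $\mathbb P[I=0,\ w\ne\tilde w]\le h\delta$. Since $0\le f_i\le U$, we get for $i=1,2$
$$\frac Bk\le\mathbb E\big[\mathbf 1[I=0]f_i(w)\big]-hU\delta\le\mathbb E\big[\mathbf 1[I=0]f_i(\tilde w)\big]=p\,\mathbb Ef_i(\tilde w)\le\frac1k\,\mathbb Ef_i(\tilde w).$$
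Thus $\tilde w$ achieves $B$. $\square$

## D Proofs for Section 6

### D.1 Sparse Backward Controllers

*Proof of Lemma 6.1.* ($\Leftarrow$) Given a backward controller, identify each $Q_t$ with a subset of $[k]$, and let $\nu_t$ be the law of $q_t$. Set $\iota=\nu_0$ and
$$\kappa_t(a,q'\mid q)=\frac{\nu_{t+1}(q')\,\rho_t(q,a\mid q')}{\nu_t(q)}\qquad\text{when }\nu_t(q)>0.$$
Choose the remaining rows arbitrarily. These are probability kernels. By telescoping, every path of positive probability under the backward controller has the same probability under this FSC. So the two controllers generate the same law on words.

($\Rightarrow$) Fix an FSC $(Q,\iota,(\kappa_t)_t)$ that achieves $B$. Let $\beta_t(r)$ be the law of $a_t\cdots a_{H-1}$ when this FSC is started at time $t$ in memory state $r$. We write $\otimes$ for the concatenation of independent random words. Then
$$\beta_t(r)=\sum_{a,r'}\kappa_t(a,r'\mid r)\ a\otimes\beta_{t+1}(r'). \tag{3}$$

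We construct the sets $Q_t$ and the kernels $\rho_{t-1}$ by induction on $t$. Let $\alpha_t(q)$ be the law of the prefix $a_0\cdots a_{t-1}$ generated backward from $q\in Q_t$ by the kernels constructed so far. We maintain a map $\varphi_t\colon Q_t\to Q$ and a distribution $\lambda_t\in\Delta(Q_t)$ such that the law
$$\sum_{q\in Q_t}\lambda_t(q)\ \alpha_t(q)\otimes\beta_t(\varphi_t(q)) \tag{4}$$
achieves $B$. For $t=0$, take $Q_0=Q$, $\lambda_0=\iota$, and the identity map.

Suppose the invariant holds at $t<H$. By (3), the law (4) is a mixture of the laws
$$\alpha_t(q)\otimes a\otimes\beta_{t+1}(r'),\qquad(q,a,r')\in Q_t\times A\times Q.$$
Apply Lemma 3.4 to their value vectors. We obtain a mixture $\mu$ that achieves $B$ and whose support $E$ contains at most $n$ triples.

Grouping the triples by $r'$ partitions $E$ into at most $\min(k,|E|)$ non-empty classes. Split classes until there are exactly $\min(k,|E|)$ of them, and let $Q_{t+1}$ be the set of classes. For a class $K$, let $\varphi_{t+1}(K)$ be the common third coordinate of its triples. Set
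$$\lambda_{t+1}(K)=\mu(K),\qquad\rho_t(q,a\mid K)=\frac{\mu(q,a,r')}{\mu(K)}\quad\text{for }(q,a,r')\in K,$$
and let $\rho_t(\cdot\mid K)$ be zero elsewhere. With these definitions, the law (4) at time $t+1$ is exactly the mixture $\mu$, so the invariant is preserved. The excess of $\rho_t$ is
$$\sum_K(|K|-1)=|E|-\min(k,|E|)\le d.$$

At $t=H$, the suffixes are empty. So (4) is the law generated by the backward controller with $\lambda=\lambda_H$. $\square$

### D.2 The Nondeterministic Algorithm

We use the following consequence of [10, Theorem 1.1]. Consider a conjunction of $s$ polynomial sign conditions in $D\ge1$ real variables, with degrees at most $e\ge2$ and integer coefficients of at most $\tau$ bits. Its solvability is decidable in time $(se)^{O(D)}\tau^{O(1)}$.

*Proof of Theorem 6.2.* If $d=0$, we guess $n$ words and solve a linear program, as in Theorem 5.3. Assume $d\ge1$, so that $k<n$. By Lemma 6.1, it suffices to search for a backward controller with excess at most $d$.

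*Kernels.* Guess the sets $Q_t\subseteq[k]$ and a non-empty support for each distribution $\rho_t(q')$, subject to the excess bound. In each support, assign a variable to every element but one. Give the last element one minus the sum of these variables. We obtain a vector $\theta$ of $D\le dH$ variables. At most $2D$ linear inequalities express that all the probabilities are non-negative.

*Values.* Let $b_{i,t,q}$ and $r_{i,t,q}$ be the state distribution and the expected accumulated reward in environment $i$ after a prefix generated backward from $q\in Q_t$. Then $b_{i,0,q}=b_i$, $r_{i,0,q}=0$, and
$$b_{i,t+1,q'}(s')=\sum_{q,a}\rho_t(q,a\mid q')\sum_sb_{i,t,q}(s)\,T_i(s,a,s'),$$
$$r_{i,t+1,q'}=\sum_{q,a}\rho_t(q,a\mid q')\Big(r_{i,t,q}+\sum_sb_{i,t,q}(s)\,R_i(s,a)\Big).$$
Different times use different variables, so these quantities are multilinear in $\theta$ and have at most $2^D$ monomials.

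Their coefficients have $N^{O(1)}$ bits. Indeed, if $C$ is the product of all denominators in the input, then $C^{H+1}$ is a common denominator. Moreover, a common bound on the sums of absolute values of their coefficients grows by a factor of at most $2^{N^{O(1)}}$ per step. We can thus compute the matrix $M(\theta)=(r_{i,H,q})_{i,q}$ in time $2^{O(D)}N^{O(1)}$.

The controller achieves $B$ exactly when
$$\sum_q\lambda(q)=1,\qquad\lambda\ge0,\qquad M(\theta)\lambda\ge B\mathbf 1. \tag{5}$$

*Eliminating $\lambda$.* For fixed $\theta$, the set defined by (5) is a polytope, so it has a vertex if it is non-empty. A vertex is the unique solution of the equation $\sum_q\lambda(q)=1$ together with $|Q_H|-1$ of the inequalities, taken as equations. Guess these inequalities.

Cramer's rule gives $\lambda(q)=G_q(\theta)/G(\theta)$, where $G$ and the $G_q$ are determinants of order at most $k$. They have degree at most $k$ in each variable and coefficients of $N^{O(1)}$ bits. Interpolation on $\{0,\dots,k\}^D$ computes them in time $(k+1)^{O(D)}N^{O(1)}$.

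We accept if some $\theta$ satisfies the non-negativity conditions for the kernels and
$$G^2>0,\qquad G\,G_q\ge0\quad(q\in Q_H),\qquad G\sum_qM_{i,q}G_q\ge B\,G^2\quad(i\in[n]).$$
Any solution yields a $\lambda$ satisfying (5). Conversely, if a suitable controller exists, then its supports and a vertex of (5) yield an accepting guess.

The system has $O(nH)$ polynomials of degree at most $(2k+1)D$ in $D\le dH$ variables. If $D=0$, we evaluate it directly. Otherwise, we clear denominators and apply [10], which takes time $(nH)^{O(dH)}N^{O(1)}$. $\square$

### D.3 Fixed Horizon

*Proof of Proposition 6.3.* Suppose $d=0$. By Lemma 3.4, an FSC achieves $B$ if and only if some distribution on $A^H$ does. For fixed $H$, this is a linear program of polynomial size.

For $d\ge1$, membership follows from Theorem 6.2. It suffices to prove hardness for $H=2$ and $d=1$, since we can append steps with zero reward and duplicate environments.

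The $\mathsf{NP}$-complete problem Partition asks whether positive integers $c_1,\dots,c_m$ admit signs $\varepsilon_j\in\{\pm1\}$ with $\sum_j\varepsilon_jc_j=0$. Let $A=[m]\times\{\pm1\}$, and let the state record the first action. Define $e(a_0,a_1)=\varepsilon c_j$ if $a_0=a_1=(j,\varepsilon)$, and $e(a_0,a_1)=0$ if $a_0\ne a_1$. We use $k=m$, $B=0$, and the $m+1$ payoffs
$$f_j=\mathbf 1\big[a_0=a_1\in\{j\}\times\{\pm1\}\big]-\frac1m+e\quad(j\in[m]),\qquad f_{m+1}=-e.$$

($\Rightarrow$) Given suitable signs, the controller stores a uniform $j\in[m]$ and plays $(j,\varepsilon_j)$ twice. All values are zero.

($\Leftarrow$) Suppose an $m$-state FSC achieves $0$. The last environment gives $\mathbb Ee\le0$. Summing the other environments gives
$$\mathbb P[a_0=a_1]-1+m\,\mathbb Ee\ge0.$$
Hence $a_0=a_1$ almost surely and $\mathbb Ee=0$. Each index $j$ then has probability at least $1/m$, and therefore exactly $1/m$.

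Conditional on the memory state $q_1$, the actions $a_0$ and $a_1$ are independent and almost surely equal, so they are constant. Thus $a_0$ takes at most $m$ values, and each index $j$ occurs with exactly one sign $\varepsilon_j$. These signs satisfy $\sum_j\varepsilon_jc_j=m\,\mathbb Ee=0$. $\square$

## E Proofs for Section 7

*Proof of Lemma 7.1.* Let $L=\lceil\log_2k\rceil$ and $\Lambda=UL2^L$. The new model has $h$ rounds of $2L+1$ steps each. At the start of round $t\in[h]$, it draws a hidden index $J_t$ uniformly from $[L]$. The round then has three phases.

1. *Display* ($L$ steps). The observations are the bits of a number $W_t$, most significant first, and actions are ignored. Each bit is a fresh fair coin, with one exception. If the earlier bits agree with the $L$-bit expansion of $k-1$ and the next bit of $k-1$ is $0$, then the displayed bit is $0$. Thus $W_t$ ranges over exactly $\{0,\dots,k-1\}$, and each value has probability at least $2^{-L}$.
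2. *Recall* ($L$ steps). The observation is $0$, and the actions spell a number $\hat W_t$. Both environments pay $-\Lambda$ if $\hat W_t$ and $W_t$ differ in position $J_t$.
3. *Play* (one step). The observation is $0$. The action $w_t$ is passed to the base instance, and its reward is paid.

The state records the base state, the time, $J_t$, and three bits. These are the bit currently displayed, the bit of $W_t$ in position $J_t$, and whether the displayed prefix agrees with $k-1$. The number of states and the bit length of $\Lambda$ are polynomial in $L$ and the size of the base instance.

The numbers $W_t$ are mutually independent and independent of the controller's randomness. The indices $J_t$ are independent of all observations and actions.

($1\Rightarrow2$) During the display phase, the controller stores the number formed by the bits seen so far in that round. This number is at most $W_t\le k-1$. The controller then replays $W_t$ and draws $w_t$ from the given Markovian policy. It is never penalized, so it achieves $B$.

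($2\Rightarrow1$) Fix a $k$-state FSC $\pi$ that achieves $B$, and let $\delta_t=\mathbb P[\hat W_t\ne W_t]$. The penalty in round $t$ occurs with probability at least $\delta_t/L$. Therefore
$$V_i^\pi\le\mathbb Ef_i(w)-U2^L\sum_t\delta_t. \tag{6}$$

Let $q^{(t)}$ be the memory at the first recall step of round $t$. Let $\omega^{(t)}$ collect the seeds of the recall and play steps of that round. These seeds are independent of $(W_t,q^{(t)})$. Since the observations in those steps are constant, there are functions $G_t$ and $F_t$ with
$$\hat W_t=G_t(q^{(t)},\omega^{(t)}),\qquad w_t=F_t(q^{(t)},\omega^{(t)}).$$

We define a letter $\tilde w_t$ by cases.

- If $\delta_t<2^{-L}$, Lemma 5.1 gives $\sigma_t$ with $\mathbb P[q^{(t)}\ne\sigma_t(W_t)]\le\delta_t$. Set $\tilde w_t=F_t(\sigma_t(W_t),\omega^{(t)})$.
- If $\delta_t\ge2^{-L}$, set $\tilde w_t=0$.

In both cases, $\mathbb P[\tilde w_t\ne w_t]\le2^L\delta_t$. The pairs $(W_t,\omega^{(t)})$ are mutually independent, so the law of $\tilde w$ is a Markovian policy for the base instance. Since $0\le f_i\le U$, inequality (6) gives
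$$\mathbb Ef_i(\tilde w)\ \ge\ \mathbb Ef_i(w)-U2^L\sum_t\delta_t\ \ge\ V_i^\pi\ \ge\ B\qquad(i=1,2).\qquad\square$$

*Proof of Theorem 7.2.* Membership is Lemma 3.3.

For part 1, apply Proposition 4.1 with an unused second observation if $k=1$. If $k\ge2$, combine Proposition 4.1 with Lemma 7.1. In both cases, duplicate an environment to reach $n$.

For part 2, let $N_0$ be the size of the base instance. The model $\mathcal M$ of Lemma 7.1 contains a copy of the base tables. After adding unreachable states if necessary, it satisfies $N_0\le|\mathcal M|\le(N_0L)^{a}$ for an absolute constant $a$. Choose
$$L=\lceil2ac\log_2N_0\rceil,\qquad k=2^L.$$
By padding the base instance to a size that depends only on $c$, we may assume $L\le N_0$. Then
$$|\mathcal M|^c\le N_0^{2ac}\le k\le2N_0^{2ac}\le2|\mathcal M|^{2ac}.$$
So $k$ meets the required lower bound, is polynomial in the model size, and can be written in unary in polynomial time. Lemma 7.1 and Proposition 4.1 now give $\exists\mathbb R$-hardness. $\square$
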